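# Network synchronization with local adaptive strengths: asymptotic bounds from the master stability function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Chen showed that an increasing coupling strength, driven by the error of the whole network, synchronizes identical QUAD systems on a strongly connected graph. Their evidence that the final strength is small was numerical. Here each edge sets its own strength from a clock and the logarithm of its own error, so strengths can fall as well as rise. The scheme needs no model of the nodes or the graph. It synchronizes globally on every fixed graph with a directed spanning tree, for QUAD nodes with positive diagonal inner coupling and for dissipative nodes with identity inner coupling.

For $C^1$ autonomous nodes and bounded solutions, we bound the asymptotic strengths, apart from an optional floor, by transverse Lyapunov exponents. With a sublinear clock, the bound is the exact threshold of uniform linear stability on the limit set. With a linear clock, synchronization is exponential. If in addition the motion is generic for an invariant measure, the bound tends to the Pecora–Carroll threshold of that measure as the clock rate tends to zero. For $C^2$ nodes, identity inner coupling and a positive floor, we prove this genericity for almost every solution approaching a hyperbolic attractor with one unstable direction. An example shows that nondecreasing strengths cannot obey these bounds in general.

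## 1 Introduction

Synchronization is a basic form of collective behavior in complex networks, with applications from biological rhythms to communication (see Pikovsky, Rosenblum and Kurths 2001). The standard model is

$$\dot x_i=f(x_i,t)+c\sum_{j\ne i}a_{ij}\Gamma(x_j-x_i),\qquad i=1,\dots,N. \tag{1}$$

Here $x_i\in\mathbb R^n$, $A=(a_{ij})$ is the outer coupling matrix, $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_n)$ is the inner coupling matrix, and $c$ is the strength. The network synchronizes if $E(t)=\max_{i,j}\|x_i(t)-x_j(t)\|$ tends to zero.

There are two ways to estimate the strength that is needed. Lyapunov functions give global but conservative conditions (Wu 2005, Lu and Chen 2006). The master stability function gives the critical strength for linear stability (Pecora and Carroll 1998). This can be much smaller, but it requires a model and says nothing about distant initial states. The problem is to obtain global synchronization and the smaller strength together, without a model.

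Liu and Chen (2006) approached it with the law

$$\dot c=-\tfrac{\alpha'}2X^T(\Xi A\otimes\Gamma)X,\qquad c(0)=0,\quad \alpha'>0, \tag{2}$$

where $X$ stacks the states and $\Xi$ is the diagonal matrix of the normalized left null vector of $A$. Their Theorem 1 gives synchronization when $A$ is irreducible, $\Gamma$ is positive definite and $f$ is QUAD. The proof shows that $c(t)$ converges, but the smallness of the limit rests on simulations. The question of a sharp bound is raised again in Chen, Liu and Lu (2007).

Later work made adaptation local, first on undirected graphs (DeLellis et al. 2009, Yu et al. 2012) and then on directed graphs (Li et al. 2015, Sun et al. 2021, Lv and Li 2022). In these schemes the adapted variable integrates a nonnegative error, so it keeps whatever value the transient demanded.

Gains that can decrease occur in funnel control (Ilchmann et al. 2002, Lee et al. 2023) and in the protocol of Knotek et al. (2020) for linear agents. Moreau and Sontag (2003) tune a parameter to a stability boundary. For chaotic systems, Wang (2001) observed nearly minimal adaptive coupling of two Lorenz oscillators, and Sorrentino (2009) proposed a rule that seeks the stable range from nearby values. We know of no earlier proof that combines global synchronization with a master stability bound on the adapted strength.

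In this paper we study

$$\dot x_i=f(x_i,t)+\sum_{j\ne i}a_{ij}c_{ij}(t)\Gamma(x_j-x_i),\qquad c_{ij}(t)=h\big(t,\|\Gamma(x_j-x_i)\|\big), \tag{3}$$

$$h(t,\rho)=\max\left\{c_0,\ \frac{\theta(t)}{\theta(t)^{2/3}+\log(1+1/\rho)}\right\},\qquad h(t,0)=c_0. \tag{4}$$

Here $c_0\ge0$ is a floor and $\theta$ is a clock, for instance $1+\alpha t$ or $\sqrt{1+t}$. As in funnel control, the gain is a function of time and the current error.

The logarithm has two effects. The separate edge strengths act like one common strength, although they are never exchanged. Moreover, that strength responds only to long averages of the growth rate of the error, which is why Lyapunov exponents govern it.

Theorem 1 proves global synchronization under weaker hypotheses than those of Liu and Chen. Theorem 2, the main result, gives the master stability bounds for bounded solutions with $C^1$ autonomous nodes. Theorem 3 verifies its genericity hypothesis almost everywhere for a class of hyperbolic attractors, when $\Gamma=I$ and $c_0>0$.

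Section 2 collects definitions and lemmas. Section 3 treats linear and then nonlinear coupling. Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

Throughout, $N\ge2$, $\mathbf 1=(1,\dots,1)^T$, and $C$ denotes constants independent of time. We write $\bar c(t)$ for the largest edge strength at time $t$. The clock $\theta:[0,\infty)\to[1,\infty)$ is $C^1$ and nondecreasing, with

$$\theta(t)\to\infty,\qquad \dot\theta(t)\to\alpha\in[0,\infty).$$

**Definition 1.** We write $A\in\mathbf{A1}$ if $a_{ij}\ge0$ for $i\ne j$, all row sums vanish, and the graph with an edge $j\to i$ whenever $a_{ij}>0$ has a root, that is, a node from which all others can be reached.

In that case $0$ is a simple eigenvalue and the other eigenvalues have negative real parts. We denote the largest of these real parts by $-\lambda_A$. Irreducibility is not assumed.

**Definition 2.** Let $\Delta=\mathrm{diag}(\delta_1,\dots,\delta_n)$ and $\varpi>0$. A continuous $f$ belongs to $QUAD(\Delta,\varpi)$ if, for all $x,y,t$,
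$$(x-y)^T[f(x,t)-f(y,t)]\le(x-y)^T(\Delta-\varpi I)(x-y).$$

Hypothesis **(H)** means that one of the following holds.

- **(H1)** $f\in QUAD(\Delta,\varpi)$, all $\gamma_k\ge0$, and $\delta_k\le0$ whenever $\gamma_k=0$.
- **(H2)** $\Gamma=I$, and $f=f(x)$ is locally Lipschitz and dissipative: for some $x_*$ and $R_0$, $(x-x_*)^Tf(x)\le0$ whenever $\|x-x_*\|\ge R_0$.

**Definition 3.** A solution *synchronizes with asymptotic strength at most $b$* if, for every $\sigma>b$ and all sufficiently large $t$,
$$\bar c(t)\le\sigma\qquad\text{and}\qquad E(t)\le e^{-\theta(t)/\sigma}.$$

When $\alpha>0$, this includes exponential synchronization.

**Definition 4.** Let $f=f(x)$ be $C^1$, with flow $\varphi^t$, and put $\tilde A=(a_{ij}-a_{1j})_{i,j=2}^N$. Let $\Phi_\sigma(t,p)$ be the transition matrix over $[0,t]$ of the transverse variational equation

$$\dot Y=\big[I_{N-1}\otimes Df(\varphi^tp)+\sigma\tilde A\otimes\Gamma\big]Y, \tag{5}$$

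and put $L_\tau(\sigma,p)=\tau^{-1}\log\|\Phi_\sigma(\tau,p)\|$. For a compactly supported invariant probability measure $\mu$, define

$$\Lambda_\mu(\sigma)=\lim_{\tau\to\infty}\int L_\tau(\sigma,p)\,d\mu(p),\qquad c_\mu(\alpha)=\sup\{\sigma>0:\Lambda_\mu(\sigma)\ge-\alpha/\sigma\}, \tag{6}$$

with $\sup\emptyset=0$. A bounded curve $x(t)$ is *generic for $\mu$* if $T^{-1}\int_0^T\psi(x(t))\,dt\to\int\psi\,d\mu$ for every continuous $\psi$.

By subadditivity, the limit in (6) exists, equals the infimum over $\tau$, and is the same for every operator norm. For ergodic $\mu$ it is the largest transverse Lyapunov exponent. Thus $c_\mu(0)$ is the Pecora–Carroll threshold: the least nonnegative number above which this exponent is always negative.

The function $\Lambda_\mu$ is upper semicontinuous, being an infimum of continuous functions. Hence $c_\mu(\alpha)\downarrow c_\mu(0)$ as $\alpha\downarrow0$, provided these numbers are finite.

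If $\Gamma=I$, then $\Phi_\sigma(t,p)=e^{\sigma t\tilde A}\otimes D\varphi^t(p)$. Therefore $\Lambda_\mu(\sigma)=\chi_\mu-\lambda_A\sigma$, where $\chi_\mu$ is the $\mu$-average of the largest Lyapunov exponent of one node. When $\chi_\mu>0$, this gives

$$c_\mu(\alpha)=\frac{\chi_\mu+\sqrt{\chi_\mu^2+4\alpha\lambda_A}}{2\lambda_A}\le\frac{\chi_\mu}{\lambda_A}+\frac{\alpha}{\chi_\mu}. \tag{7}$$

Lemmas 1 and 3 are standard in substance (see Wu 2005 and Moreau 2004). We prove the forms that we use.

**Lemma 1.** If $A\in\mathbf{A1}$, there are $\kappa>0$ and a form $q(y)=\sum_{i<j}q_{ij}(y_i-y_j)^2$ with $q_{ij}\ge0$, vanishing only on $\mathbb R\mathbf 1$, such that $\nabla q(y)^TAy\le-2\kappa q(y)$.

**Proof.** Let $\mathcal R$ be the set of roots and $\mathcal F$ its complement. The set $\mathcal R$ is strongly connected and receives no edge from $\mathcal F$. Its block of $A$ therefore has a positive left null vector $\xi$ with sum one. Put
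$$q_1=\sum_{i<j,\ i,j\in\mathcal R}\xi_i\xi_j(y_i-y_j)^2=\sum_{i\in\mathcal R}\xi_iy_i^2-\Big(\sum_{i\in\mathcal R}\xi_iy_i\Big)^2.$$
Along $\dot y=Ay$, for some $\kappa_1>0$,
$$\dot q_1=-\sum_{i\ne j,\ i,j\in\mathcal R}\xi_ia_{ij}(y_i-y_j)^2\le-2\kappa_1q_1.$$

If $\mathcal F$ is empty, we are done. Otherwise $A_{\mathcal{FF}}$ is Hurwitz with nonnegative off-diagonal entries. Hence $DA_{\mathcal{FF}}+A_{\mathcal{FF}}^TD<0$ for some positive diagonal $D$ (Berman and Plemmons 1994).

Fix a root $i_0$ and put $z=(y_i-y_{i_0})_{i\in\mathcal F}$. Then $\dot z=A_{\mathcal{FF}}z+O(\sqrt{q_1})$, so $q_2=z^TDz$ satisfies $\dot q_2\le-2\kappa_2q_2+Cq_1$ for some $\kappa_2>0$. Take $q=q_1+\varepsilon q_2$ with $\varepsilon>0$ small. ∎

**Lemma 2.** The function $h$ is nondecreasing in $\rho$ and is at most $\max\{c_0,\theta^{1/3}\}$. For $0\le\rho'\le\rho$,

$$\rho'\,[h(t,\rho)-h(t,\rho')]\le\theta^{-1/3}(\rho-\rho'). \tag{8}$$

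For vectors $d,d'$ and $w=h(t,\max\{\|d\|,\|d'\|\})$,

$$\big\|h(t,\|d\|)d-h(t,\|d'\|)d'-w(d-d')\big\|\le\theta^{-1/3}\|d-d'\|. \tag{9}$$

**Proof.** The fraction in (4) is at most $\theta^{1/3}$. Its derivative in $\rho$ is
$$\frac{\theta}{(\theta^{2/3}+\log(1+1/\rho))^2\,\rho(1+\rho)}\in\big(0,\ \theta^{-1/3}/\rho\big].$$
This gives monotonicity and (8). If $\|d\|\ge\|d'\|$, the vector in (9) is $[h(t,\|d\|)-h(t,\|d'\|)]d'$, so (8) applies. The other case is symmetric. ∎

**Lemma 3.** Let $A\in\mathbf{A1}$ and $0<c_0\le M$. There are $C,\lambda'>0$ with the following property. For any continuous weights $w_{ij}(t)\in[c_0,M]$, the transition matrix $\Pi$ of
$$\dot y_i=\sum_{j\ne i}a_{ij}w_{ij}(t)(y_j-y_i)$$
over an interval of length $\tau$ is stochastic, and any two of its rows differ by at most $Ce^{-\lambda'\tau}$ in the $\ell^1$ norm.

**Proof.** Let $A_0$ be the off-diagonal part of $A$, and let $m=M\max_i|a_{ii}|$. The coefficient matrix has zero row sums and, after adding $mI$, dominates $c_0A_0$ entrywise. So $\Pi$ is stochastic, and over a unit interval $\Pi\ge e^{-m}\exp(c_0A_0)$ entrywise.

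In this lower bound, the column of a root has all entries at least some $\varepsilon\in(0,1)$. Each unit interval therefore multiplies $\max_i y_i-\min_i y_i$ by at most $1-\varepsilon$. Iterate, and apply the result to vectors with entries $\pm1$. ∎

## 3 Main Results

### 3.1 Linearly coupled systems

#### 3.1.1 Global synchronization

With $\kappa$ from Lemma 1, put
$$\omega(\sigma)=\min_k(\varpi-\delta_k+\kappa\gamma_k\sigma).$$
Under (H1), this function is nondecreasing and eventually positive.

**Theorem 1.** Suppose $A\in\mathbf{A1}$ and (H) holds. Every maximal solution of (3) exists on $[0,\infty)$ and synchronizes with bounded strengths. Under (H1), it does so with asymptotic strength at most

$$b=\max\big\{c_0,\ \inf\{\sigma>0:\sigma\omega(\sigma)>\alpha\}\big\}, \tag{10}$$

which does not depend on the initial state.

**Proof.** Under (H1), $x^Tf(x,t)\le C\|x\|^2+\|x\|\,\|f(0,t)\|$, and the strengths are bounded on bounded time intervals. Gronwall's inequality gives global existence.

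Under (H2), the coupling cannot increase $\|x_i-x_*\|$ at an index where this distance is largest. Hence all nodes stay in the ball about $x_*$ of radius $\max\{R_0,\max_i\|x_i(0)-x_*\|\}$. On this ball $f$ is Lipschitz, and so satisfies the QUAD inequality. The rest of the proof applies with those constants.

Define
$$r(t)^2=\sum_{i<j}q_{ij}\|x_i-x_j\|^2,\qquad c(t)=h(t,r(t)),$$
with $q$ scaled so that $r\ge\max\{1,\|\Gamma\|\}E$. Then $\bar c\le c$. Applying (8) with $\rho=r$ and $\rho'=\|\Gamma(x_j-x_i)\|$ gives

$$\dot x_i=f(x_i,t)+c(t)\sum_{j\ne i}a_{ij}\Gamma(x_j-x_i)+R_i,\qquad\|R_i\|\le C\theta^{-1/3}r. \tag{11}$$

Use QUAD for each pair of nodes and Lemma 1 for each coordinate. This yields

$$\frac d{dt}r^2\le2\big[-\omega(c)+C\theta^{-1/3}\big]r^2. \tag{12}$$

If $r$ ever vanishes, it stays zero and $c=c_0$ from then on. We may therefore assume $r>0$.

Fix $\sigma>b$ and put $z=\theta/\sigma-\theta^{2/3}$. Then $z\to\infty$ and $\dot z\to\alpha/\sigma<\omega(\sigma)$. Let $v=\log r+z$. If $t$ is large and $v(t)\ge1$, then
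$$1+1/r\le1+e^{z-1}\le e^z,$$
so $c(t)\ge\sigma$. By (12), $\dot v(t)$ is then below a fixed negative constant. Consequently $v\le1$ for all large $t$.

It follows that $\log(1+1/r)\ge z-1$, and so
$$c(t)\le\max\Big\{c_0,\frac{\theta}{\theta/\sigma-1}\Big\}\to\sigma.$$
Thus $\limsup c\le b$.

Finally, any bound $\limsup c\le b$ implies both conditions of Definition 3. Indeed, if $b<\sigma'<\sigma$, then eventually $c\le\sigma'$. By (4), this gives $\log(1+1/r)\ge\theta/\sigma'-\theta^{2/3}$. Hence $E\le r\le e^{-\theta/\sigma}$ for large $t$. ∎

**Remark 1.** Estimate (11) also holds for the single common strength $h(t,E(t))$. It holds as well when the edges use shifted clocks $\theta(t+t_{ij})$ with $t_{ij}\ge0$, since a fixed shift changes $h$ by $O(\theta^{-2/3})$. In both cases $\bar c\le c+o(1)$, so Theorem 1 and Theorem 2 below remain valid.

#### 3.1.2 The asymptotic coupling strength

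The next theorem removes the QUAD constants from the bound.

**Theorem 2.** Suppose $A\in\mathbf{A1}$, (H) holds, and $f=f(x)$ is $C^1$. Consider a bounded solution of (3), and let $K$ be the set of limit points of $x_1(t)$ as $t\to\infty$.

1. The solution synchronizes with asymptotic strength at most $\max\{c_0,\sup_\mu c_\mu(\alpha)\}$, where $\mu$ ranges over the invariant probability measures on $K$.
2. If $\alpha>0$ and $x_1$ is generic for $\mu$, the solution synchronizes with asymptotic strength at most $\max\{c_0,c_\mu(\alpha)\}$.
3. If $\alpha=0$ and $x_1$ is generic for an ergodic measure $\mu$, then
$$\frac1T\int_0^T\big(\bar c(t)-\max\{c_0,c_\mu(0)\}\big)_+\,dt\to0.$$

Under (H2), every solution is bounded.

**Proof.** Keep $r$ and $c$ from the previous proof, and again assume $r>0$. We know that $r\to0$ and that $c$ is bounded. Cut off $f$ outside a large ball containing the solution, so that its flow is complete and $Df$ is bounded.

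The quantity $r$ is a Euclidean norm of $Y=(x_2-x_1,\dots,x_N-x_1)$. We use the corresponding operator norm in $L_\tau$.

*Step 1: slow variation.* From (11), as $t\to\infty$,

$$\dot x_1=f(x_1)+o(1),\qquad\dot Y=\big[I\otimes Df(x_1)+c(t)\tilde A\otimes\Gamma\big]Y+o(r). \tag{13}$$

Put $u=\theta^{2/3}+\log(1+1/r)$, so that $c=\max\{c_0,\theta/u\}$. By (13), $\dot r/r$ is bounded, and therefore so is $\dot u=-\dot r/r+o(1)$. Since $c$ is bounded, $u\ge\theta/C$. Differentiating $\theta/u$ shows that $c$ is Lipschitz, with

$$|\dot c|\le C/\theta\quad\text{almost everywhere}. \tag{14}$$

Fix $\tau>0$. Gronwall's inequality and (14) give, uniformly for $|s|\le\tau$,

$$x_1(t+s)-\varphi^s(x_1(t))\to0,\qquad c(t+s)-c(t)\to0. \tag{15}$$

In particular, $K$ is invariant. A second use of Gronwall's inequality gives
$$Y(t+\tau)=\Phi_{c(t)}(\tau,x_1(t))Y(t)+o(r(t)).$$
The norms of these matrices are bounded away from zero. Taking logarithms, we obtain

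$$\frac{u(t+\tau)-u(t)}{\tau}\ge-L_\tau(c(t),x_1(t))-o(1). \tag{16}$$

*Step 2: parts 1 and 2.* It suffices to bound $\sigma=\limsup c$, and we may assume $\sigma>c_0$. Choose $t_k\to\infty$ with $c(t_k)\to\sigma$. For $0<\varepsilon\le1/(2\alpha+2)$, put
$$w_k=\varepsilon\theta(t_k),\qquad s_k=t_k-w_k.$$
For large $k$ we have $s_k\ge t_k/2$, and $\theta\ge\theta(t_k)/2$ on $[s_k,t_k]$. By (14), $|c-\sigma|\le C\varepsilon$ on this interval for large $k$, with $C$ independent of $\varepsilon$.

The choice of $\sigma$ and $t_k$ gives
$$u(t_k)=\theta(t_k)\big(1/\sigma+o(1)\big),\qquad u(s_k)\ge\theta(s_k)\big(1/\sigma-o(1)\big).$$
Since $\dot\theta\to\alpha$, it follows that
$$u(t_k)-u(s_k)\le(\alpha/\sigma+o(1))w_k.$$

Now integrate (16) over $[s_k,t_k]$. As $\dot u$ is bounded, the left side integrates to $u(t_k)-u(s_k)+O(\tau)$. Hence

$$\frac1{w_k}\int_{s_k}^{t_k}L_\tau(c(t),x_1(t))\,dt\ge-\frac\alpha\sigma-o(1). \tag{17}$$

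Let $\mu_\varepsilon$ be a weak limit point of the measures $w_k^{-1}\int_{s_k}^{t_k}\delta_{x_1(t)}\,dt$. It is supported on $K$, and it is invariant by (15) because $w_k\to\infty$. Let $\mu_0$ be a weak limit point of $\mu_\varepsilon$ as $\varepsilon\to0$. Neither choice depends on $\tau$.

For each fixed $\tau$, the function $L_\tau$ is uniformly continuous on compact sets. Passing to the limit in (17), first in $k$ and then in $\varepsilon$, gives
$$\int L_\tau(\sigma,p)\,d\mu_0(p)\ge-\alpha/\sigma.$$
Thus $\Lambda_{\mu_0}(\sigma)\ge-\alpha/\sigma$, and so $\sigma\le c_{\mu_0}(\alpha)$. This proves part 1.

In part 2, $w_k/t_k\to\varepsilon\alpha>0$. Subtracting the integrals over $[0,t_k]$ and $[0,s_k]$, genericity gives $\mu_\varepsilon=\mu$ for every $\varepsilon$. Therefore $\mu_0=\mu$.

*Step 3: part 3.* Now $\theta(T)=o(T)$. Fix $\sigma_1>\max\{c_0,c_\mu(0)\}$ and put
$$F(\sigma)=(\sigma-\sigma_1)_+,\qquad G(\sigma)=\int_0^\sigma F(s)s^{-2}\,ds.$$
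Where $F(c)>0$, we have $u=\theta/c$. Hence, almost everywhere,
$$F(c)\dot u=\dot\theta\,\frac{F(c)}c-\theta\,\frac d{dt}G(c).$$
Integration by parts gives $\int_0^TF(c)\dot u\,dt=O(\theta(T))=o(T)$.

Replacing $\dot u(t)$ by its average over $[t,t+\tau]$ changes this integral by $o(T)$, by (15) and the boundedness of $\dot u$. Thus (16) yields

$$\liminf_{T\to\infty}\frac1T\int_0^TF(c)L_\tau(c,x_1)\,dt\ge0. \tag{18}$$

Let $\nu$ be any weak limit point of $T^{-1}\int_0^T\delta_{(c(t),x_1(t))}\,dt$. Its second marginal is $\mu$. By (15), it is invariant under $(\sigma,p)\mapsto(\sigma,\varphi^sp)$.

For each Borel set $S$, the measure $\nu(S\times\cdot)$ is invariant and dominated by $\mu$. By ergodicity it is a multiple of $\mu$. Therefore $\nu=\nu_1\otimes\mu$, where $\nu_1$ is the first marginal.

Pass to the limit in (18), and then let $\tau\to\infty$. The functions $L_\tau$ are uniformly bounded on the support of $\nu$, so
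$$\int F(\sigma)\Lambda_\mu(\sigma)\,d\nu_1(\sigma)\ge0.$$
But $\Lambda_\mu<0$ wherever $F>0$, so $\int F\,d\nu_1=0$. As $\nu$ was arbitrary, $T^{-1}\int_0^TF(c)\,dt\to0$. Use $\bar c\le c$ and let $\sigma_1$ decrease to $\max\{c_0,c_\mu(0)\}$. ∎

**Remark 2.** Equation (5) is exponentially stable, uniformly over $p\in K$, exactly when $\Lambda_\mu(\sigma)<0$ for every invariant $\mu$ on $K$. This follows from the semi-uniform subadditive ergodic theorem (Schreiber 1998, Sturman and Stark 2000), whose passage to limit measures is adapted in Step 2. For $\alpha=c_0=0$, the bound in part 1 is therefore the exact threshold above which all constant strengths give uniform linear stability on $K$.

**Remark 3.** Under (H1), the computation leading to (12), applied to (5), gives $\Lambda_\mu(\sigma)\le-\omega(\sigma)$. So the bounds of Theorem 2 are finite and never exceed (10).

For $\Gamma=I$ and $c_0=0$, part 2 gives every exponential rate below $\alpha/c_\mu(\alpha)=\lambda_Ac_\mu(\alpha)-\chi_\mu$. This is the linear convergence rate at the constant strength $c_\mu(\alpha)$. The excess over $c_\mu(0)$ is thus what a constant strength would need for that rate.

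#### 3.1.3 Typical initial states

If the graph has a unique root, that node follows an exact orbit of $f$, and genericity is a property of its initial state. With several roots, the coupling perturbs every node, and even a decaying perturbation can change the statistics of a chaotic orbit. We show that, for a class of attractors, this happens only on a null set.

Let $f=f(x)$ be $C^2$. A *hyperbolic attractor* is a compact, transitive, attracting invariant set $\Omega$ without equilibria, with a continuous invariant splitting $E^s\oplus\mathbb Rf\oplus E^u$ that is uniformly contracting on $E^s$ and uniformly expanding on $E^u$.

Suppose $\dim E^u=1$, and let $e_p$ be a unit vector in $E^u_p$. Put
$$\lambda^u(p)=e_p^TDf(p)e_p,\qquad J_\tau(p)=\|D\varphi^\tau(p)e_p\|=\exp\int_0^\tau\lambda^u(\varphi^sp)\,ds.$$

Write $\mathrm{ent}(\nu)$ for the entropy of an invariant probability measure $\nu$ on $\Omega$. A set is $(\tau,\eta)$-separated if the orbits of any two of its points are more than $\eta$ apart at some time in $[0,\tau]$. We use two classical facts (Bowen 1972, Bowen and Ruelle 1975).

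- **(F1)** The function $\nu\mapsto\mathrm{ent}(\nu)-\int\lambda^u\,d\nu$ is upper semicontinuous and nonpositive. It vanishes at exactly one measure, the SRB measure $\mu$, which is ergodic.
- **(F2)** For continuous $\psi$, let $P(\psi)=\sup_\nu\{\mathrm{ent}(\nu)+\int\psi\,d\nu\}$. Given $\eta,\varepsilon>0$, for all large $\tau$ every $(\tau,\eta)$-separated set $Q\subset\Omega$ satisfies
$$\sum_{p\in Q}\exp\int_0^\tau\psi(\varphi^sp)\,ds\le e^{(P(\psi)+\varepsilon)\tau}.$$

**Theorem 3.** Suppose $A\in\mathbf{A1}$, (H) holds, $\Gamma=I$, $c_0>0$, and $f=f(x)$ is $C^2$. Let $\Omega$ be a hyperbolic attractor with $\dim E^u=1$ and SRB measure $\mu$. For Lebesgue almost every initial state whose solution satisfies $\mathrm{dist}(x_1(t),\Omega)\to0$, the curve $x_1$ is generic for $\mu$.

Consequently, if $\alpha>0$, almost all of these solutions synchronize exponentially with asymptotic strength at most
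$$\max\{c_0,\ \chi_\mu/\lambda_A+\alpha/\chi_\mu\}.$$
If $\alpha=0$, almost all of them satisfy part 3 of Theorem 2 with $c_\mu(0)=\chi_\mu/\lambda_A$.

**Proof.** We adapt the volume and pressure method for large deviations (see Young 1990). The additional ingredient is an expanding cone for the adaptive network.

*Step 1: negative pressure.* Fix an integer $M\ge c_0$ and a continuous $\psi:\mathbb R^n\to\mathbb R$ with $\int\psi\,d\mu<0$.

The invariant measures with $\int\psi\,d\nu\ge\frac12\int\psi\,d\mu$ form a compact set that omits $\mu$. By (F1), $\mathrm{ent}(\nu)-\int\lambda^u\,d\nu$ is at most a negative constant on this set, and is nonpositive elsewhere. Hence $P(s\psi-\lambda^u)<0$ for small $s>0$. After rescaling $\psi$, we may write
$$P(\psi-\lambda^u)=-4\varepsilon<0.$$

*Step 2: the cone.* Let $\ell_p$ be the linear functional that vanishes on $E_p^s\oplus\mathbb Rf(p)$ and has $\ell_p(e_p)=1$. Put $\rho=1/(2\max_p\|\ell_p\|)\le1/2$. For $Z\in(\mathbb R^n)^N$, write $|Z|=\max_i\|Z_i\|$, and define
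$$\mathcal C_p(\rho)=\{Z:\ |Z-\zeta\,\mathbf 1\otimes e_p|\le\rho|\zeta|\text{ for some }\zeta\in\mathbb R\}.$$

We claim that there are $\tau_0\ge(\log6)/\varepsilon$, $\eta>0$ and $t_0$ with the following property. Let $t\ge t_0$ and $p\in\Omega$. Suppose that at each time $t+s$, $0\le s\le\tau_0$, two solutions have strengths at most $M$ and all their nodes within $2\eta$ of $\varphi^sp$. If their difference satisfies $Z(t)\in\mathcal C_p(\rho)$, then, with $p'=\varphi^{\tau_0}p$,

$$Z(t+\tau_0)\in\mathcal C_{p'}(\rho/2),\qquad|Z(t+\tau_0)|\ge\tfrac16J_{\tau_0}(p)\,|Z(t)|. \tag{19}$$

To prove the claim, use (9) to write
$$\dot Z_i=Df(\varphi^sp)Z_i+\sum_{j\ne i}a_{ij}w_{ij}(Z_j-Z_i)+O\big((\eta+\theta^{-1/3})|Z|\big),$$
with continuous $w_{ij}\in[c_0,M]$. Without the last term, the transition matrix is $\Pi\otimes D\varphi^{\tau_0}(p)$, where $\Pi$ is as in Lemma 3. For any given $\tau_0$, the last term changes $Z(t+\tau_0)$ by at most $|Z(t)|$ once $\eta$ is small and $t_0$ is large.

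The case $Z(t)=0$ is trivial. Otherwise the estimates are homogeneous, so normalize $\zeta=1$. Then $|Z(t)|\le3/2$ and $\ell_p(Z_i(t))\in[1/2,3/2]$.

Write $J=J_{\tau_0}(p)$. The maps $D\varphi^s$, $s\ge0$, are uniformly bounded on $E^s\oplus\mathbb Rf$. With the appropriate sign of $e_{p'}$, it follows that
$$D\varphi^{\tau_0}(p)Z_i(t)=J\ell_p(Z_i(t))e_{p'}+O(1).$$
Put $\zeta'=J\sum_j\Pi_{1j}\ell_p(Z_j(t))\ge J/2$. By Lemma 3,
$$|Z(t+\tau_0)-\zeta'\mathbf 1\otimes e_{p'}|\le C(1+Je^{-\lambda'\tau_0}),$$
with $C$ independent of $\tau_0$.

As $\tau_0\to\infty$, $J\to\infty$ uniformly in $p$. Choose $\tau_0$ so large that the right side is at most $\rho J/4\le\rho\zeta'/2$, and then choose $\eta$ and $t_0$. This gives the cone inclusion. It also gives $|Z(t+\tau_0)|\ge\zeta'/2\ge J/4$, which proves (19).

Decrease $\eta$ so that two further conditions hold:

- $\mathcal C_p(\rho/2)\subset\mathcal C_{p'}(\rho)$ for all $p,p'\in\Omega$ with $\|p-p'\|\le4\eta$;
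- $|\psi(x)-\psi(p)|\le\varepsilon$ whenever $p\in\Omega$ and $\|x-p\|\le2\eta$.

*Step 3: counting.* By (F2), there are a multiple $\tau$ of $\tau_0$ and a maximal $(\tau,\eta)$-separated set $Q\subset\Omega$ such that

$$\sum_{p\in Q}J_\tau(p)^{-1}\exp\int_0^\tau\psi(\varphi^sp)\,ds\le e^{-3\varepsilon\tau}. \tag{20}$$

Fix an integer $t_1\ge t_0$. Say that a solution *follows* a word $(p_0,\dots,p_{k-1})\in Q^k$ if its strengths are at most $M$ on $[t_1,t_1+k\tau]$ and
$$\|x_i(t_1+l\tau+s)-\varphi^sp_l\|\le2\eta\qquad(1\le i\le N,\ 0\le l<k,\ 0\le s\le\tau).$$
Let $B$ be the compact set of states at time $t_1$ whose solutions follow this word. If $B$ is nonempty, then $\|\varphi^\tau p_l-p_{l+1}\|\le4\eta$, so (19) can be iterated across the junctions.

Take two points of $B$ on a line parallel to $\mathbf 1\otimes e_{p_0}$. Their difference starts in $\mathcal C_{p_0}(\rho)$. Since $6\le e^{\varepsilon\tau_0}$,
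$$4\eta\ge|Z(t_1+k\tau)|\ge e^{-\varepsilon k\tau}\Big(\prod_lJ_\tau(p_l)\Big)|Z(t_1)|.$$
The set $B$ has diameter at most $4\eta$ in the norm $|\cdot|$. Fubini's theorem therefore gives
$$\mathrm{Leb}(B)\le Ce^{\varepsilon k\tau}\prod_lJ_\tau(p_l)^{-1}.$$

Call the word *bad* if $\sum_l\int_0^\tau\psi(\varphi^sp_l)\,ds\ge-\varepsilon k\tau$. By (20), the states that follow a bad word of length $k$ have measure at most
$$Ce^{2\varepsilon k\tau}e^{-3\varepsilon k\tau}=Ce^{-\varepsilon k\tau}.$$
By the Borel–Cantelli lemma, almost every state at time $t_1$ follows only finitely many bad words.

By (9), the vector field of (3) is locally Lipschitz in the state. The solution map from time $0$ to time $t_1$ thus has a locally Lipschitz inverse, so the exceptional initial states also form a null set. Discard these null sets for all $M$ and $t_1$.

Consider any remaining solution that approaches $\Omega$. By Theorem 1, its strengths are bounded by some integer $M$ and $E\to0$. By (15), on every sufficiently late interval of length $\tau$, all its nodes are within $\eta$ of one orbit in $\Omega$. By maximality of $Q$, it therefore follows words of every length from some integer time $t_1\ge t_0$.

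For large $k$ these words are not bad, so $\int_{t_1}^{t_1+k\tau}\psi(x_1)\,dt<0$. Hence
$$\limsup_{T\to\infty}\frac1T\int_0^T\psi(x_1)\,dt\le0.$$

Apply this to the countably many functions $\pm(\psi_0-\int\psi_0\,d\mu)-1/l$, where $\psi_0$ is a polynomial with rational coefficients and $l$ is a positive integer. Genericity follows. The bounds then follow from Theorem 2 and (7), since $\chi_\mu>0$. ∎

### 3.2 Nonlinearly coupled systems

Suppose that only $g(x)=(g_1(x^1),\dots,g_n(x^n))^T$ is observed and that the coupling matrix may vary in time. Consider

$$\dot x_i=f(x_i,t)+\sum_{j\ne i}a_{ij}(t)c_{ij}[g(x_j)-g(x_i)],\qquad c_{ij}=h\big(t,\|g(x_j)-g(x_i)\|\big). \tag{21}$$

**Theorem 4.** Suppose $f\in QUAD(\Delta,\varpi)$ and all difference quotients of each $g_k$ lie in $[\beta,\beta']\subset(0,\infty)$. Let $A(t)\in\mathbf{A1}$ be bounded and continuous, with a constant positive left null vector $\xi$ of sum one. Assume that, for some $\kappa>0$ and all $t,y$,
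$$\sum_{i\ne j}\xi_ia_{ij}(t)(y_i-y_j)^2\ge2\kappa q(y),\qquad q(y)=\sum_{i<j}\xi_i\xi_j(y_i-y_j)^2.$$
Then every solution of (21) synchronizes with asymptotic strength at most (10), where each $\gamma_k$ is replaced by $\beta$.

If also $A$ is constant, $f$ is autonomous, and $f,g$ are $C^1$, then Theorem 2 holds for bounded solutions, with $\Gamma$ in (5) replaced by $Dg(\varphi^tp)$.

**Proof.** We use the usual convexity estimate for Markov generators. Put $G_k(y)=\int_0^ys\,dg_k(s)$. Then
$$G_k(y_j)-G_k(y_i)-y_i[g_k(y_j)-g_k(y_i)]=\int_{y_i}^{y_j}(s-y_i)\,dg_k(s)\ge\tfrac\beta2(y_j-y_i)^2.$$
Multiply by $\xi_ia_{ij}$ and sum over $i\ne j$. The terms containing $G_k$ cancel because $\xi^TA=0$. With $g_k$ applied entrywise, we get
$$\nabla q(y)^TA\,g_k(y)=2\sum_{i\ne j}\xi_ia_{ij}y_i[g_k(y_j)-g_k(y_i)]\le-2\kappa\beta q(y).$$

Scale $q$ so that $r\ge\max\{1,\beta'\}E$. Lemma 2 again replaces all strengths by $h(t,r)$, with an error $O(\theta^{-1/3}r)$. This gives (12), and the proof of Theorem 1 applies.

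Under the additional assumptions, (13) holds with $Dg(x_1)$ in place of $\Gamma$. The rest of the proof of Theorem 2 is unchanged. ∎

## 4 Examples

### 4.1 Two linear systems

Take $n=1$, $N=2$, $\Gamma=1$, $a_{12}=a_{21}=1$ and $f(x)=x$. Let $d=x_1-x_2$, with $d(0)\ne0$. Since $\dot d=(1-c_{12}-c_{21})d$, every synchronizing scheme has $\limsup\bar c\ge1/2$.

Theorem 1, with $\kappa=2$ and $\alpha=c_0=0$, gives the matching upper bound $1/2$. So no scheme has a smaller asymptotic strength on this network.

Law (2) reads $\dot c=\alpha'd^2/4$ and conserves $\alpha'd^2/8+c^2-c$. Its limit satisfies $c_\infty^2-c_\infty=\alpha'd(0)^2/8$. Thus $c_\infty>1$ for every $\alpha'>0$, which is more than twice the optimum.

### 4.2 Two bistable systems

On the same graph take $f(x)=x-x^3$, which satisfies (H2). Consider any common strength $c(t)\ge0$; this includes both (2) and (3). Start in $[1/2,1]\times[-1,-1/2]$ with $m=x_1+x_2\ne0$.

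This rectangle is invariant as long as $c<1/4$. For example, at $x_1=1/2$ we have $\dot x_1\ge3/8-3c/2>0$. A nondecreasing strength that synchronizes the pair must therefore end at $1/4$ or above.

On the other hand, $\dot m=m(1-m^2/4-3d^2/4)$. If $d\to0$, both nodes converge to $1$ or both converge to $-1$. There $\chi_\mu=-2$ and $c_\mu(0)=0$. By Theorem 2 with $\alpha=c_0=0$, the strengths in (3) tend to zero.

The same barrier occurs if the edge $2\to1$ is deleted and $x_1\equiv1$, in which case there is only one strength to choose. Hence no scheme with nondecreasing strengths, centralized or local, can satisfy Theorem 2 in general.

### 4.3 Lorenz oscillators

Take $\Gamma=I$ and
$$f(x,y,z)=\big(10(y-x),\ 28x-y-xz,\ xy-\tfrac83z\big).$$
With center $(0,0,38)$, the scalar product in (H2) equals $-10x^2-y^2-\frac83z(z-38)$, which is negative outside a bounded set. Theorems 1 and 2 therefore apply to every rooted graph and every initial state.

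The Lorenz attractor has an ergodic SRB measure $\mu$ with $\chi_\mu>0$, and almost every point in its basin of attraction is generic for $\mu$ (Tucker 2002, Araújo et al. 2009). Suppose the graph has a unique root that starts at such a point, and take $c_0=0$ and $\alpha>0$. Then, for arbitrary initial states of the other nodes, synchronization is exponential with asymptotic strength at most
$$\chi_\mu/\lambda_A+\alpha/\chi_\mu.$$

The usual numerical value of $\chi_\mu$ is about $0.906$. By comparison, $Df(0)$ has the eigenvalue $(\sqrt{1201}-11)/2>11.8$. No constant strength below $11.8/\lambda_A$ can therefore stabilize the whole synchronization manifold, and this is about thirteen times $\chi_\mu/\lambda_A$.

The Lorenz attractor is not uniformly hyperbolic, so Theorem 3 does not cover it. With several roots, genericity remains a hypothesis in this example.

## 5 Conclusions

Under (H), the logarithmic edge law (4) synchronizes every rooted network from every initial state. For $C^1$ autonomous nodes and bounded solutions, its asymptotic strengths are bounded, apart from the floor, through the transverse Lyapunov exponents of the limiting motion. This gives a precise form to the small-strength property that Liu and Chen observed numerically. Section 4.2 shows that a law different from theirs is needed to obtain it.

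The bounds are asymptotic. They concern identical nodes with exact measurements, and we do not assert that each strength converges. They compare the scheme with constant coupling, and we do not claim optimality among all time-varying couplings: schemes that use the model may achieve a smaller average strength (see Nazerian et al. 2024).

## References

Araújo, V., Pacifico, M. J., Pujals, E. R. and Viana, M. [2009] "Singular-hyperbolic attractors are chaotic," Trans. Amer. Math. Soc. 361, 2431–2485.

Berman, A. and Plemmons, R. J. [1994] Nonnegative Matrices in the Mathematical Sciences, SIAM.

Bowen, R. [1972] "Entropy-expansive maps," Trans. Amer. Math. Soc. 164, 323–331.

Bowen, R. and Ruelle, D. [1975] "The ergodic theory of Axiom A flows," Invent. Math. 29, 181–202.

Chen, T., Liu, X. and Lu, W. [2007] "Pinning complex networks by a single controller," arXiv:0707.2411.

DeLellis, P., di Bernardo, M. and Garofalo, F. [2009] "Novel decentralized adaptive strategies for the synchronization of complex networks," Automatica 45, 1312–1318.

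Ilchmann, A., Ryan, E. P. and Sangwin, C. J. [2002] "Tracking with prescribed transient behaviour," ESAIM Control Optim. Calc. Var. 7, 471–493.

Knotek, Š., Hengster-Movric, K. and Šebek, M. [2020] "Distributed adaptive consensus protocol with decaying gains," Int. J. Robust Nonlinear Control 30, 6166–6188.

Lee, J. G., Berger, T., Trenn, S. and Shim, H. [2023] "Edge-wise funnel output synchronization of heterogeneous agents with relative degree one," Automatica; arXiv:2110.05330.

Li, Z., Wen, G., Duan, Z. and Ren, W. [2015] "Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs," IEEE Trans. Automat. Control 60, 1152–1157.

Liu, X. and Chen, T. [2006] "Network synchronization with an adaptive coupling strength," arXiv:math/0610580.

Lu, W. and Chen, T. [2006] "New approach to synchronization analysis of linearly coupled ordinary differential systems," Physica D 213, 214–230.

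Lv, Y. and Li, Z. [2022] "Is fully distributed adaptive protocol applicable to graphs containing a directed spanning tree?" Sci. China Inf. Sci. 65, 189203.

Moreau, L. [2004] "Stability of continuous-time distributed consensus algorithms," Proc. 43rd IEEE Conference on Decision and Control.

Moreau, L. and Sontag, E. [2003] "Balancing at the border of instability," Phys. Rev. E 68, 020901.

Nazerian, A. et al. [2024] "The efficiency of synchronization dynamics and the role of network syncreactivity," arXiv:2404.16864.

Pecora, L. M. and Carroll, T. L. [1998] "Master stability functions for synchronized coupled systems," Phys. Rev. Lett. 80, 2109–2112.

Pikovsky, A., Rosenblum, M. and Kurths, J. [2001] Synchronization: A Universal Concept in Nonlinear Sciences, Cambridge University Press.

Schreiber, S. J. [1998] "On growth rates of subadditive functions for semiflows," J. Differential Equations 148, 334–350.

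Sorrentino, F. [2009] "Adaptive coupling for achieving stable synchronization of chaos," arXiv:0909.2896.

Sturman, R. and Stark, J. [2000] "Semi-uniform ergodic theorems and applications to forced systems," Nonlinearity 13, 113–143.

Sun, Z., Rantzer, A., Li, Z. and Robertsson, A. [2021] "Distributed adaptive stabilization," arXiv:2105.14004.

Tucker, W. [2002] "A rigorous ODE solver and Smale's 14th problem," Found. Comput. Math. 2, 53–117.

Wang, X. F. [2001] "Slower speed and stronger coupling: adaptive mechanisms of self-organized chaos synchronization," arXiv:cond-mat/0109395.

Wu, C. W. [2005] "Synchronization in networks of nonlinear dynamical systems coupled via a directed graph," Nonlinearity 18, 1057–1064.

Young, L.-S. [1990] "Large deviations in dynamical systems," Trans. Amer. Math. Soc. 318, 525–543.

Yu, W., DeLellis, P., Chen, G., di Bernardo, M. and Kurths, J. [2012] "Distributed adaptive control of synchronization in complex networks," IEEE Trans. Automat. Control 57, 2153–2158.
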